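\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator*{\argmax}{argmax}
\newcommand{\real}{\mathbb{R}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\M}{\mathbb{M}}

\title{Graph matching between bipartite and unipartite networks:\\
a short proof of consistency and exact recovery}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A bipartite network can be aligned with a unipartite one by treating the
latter as the unlabeled dependence graph of a Markov random field and
maximizing the likelihood over its labelings. Arroyo, Priebe and Lyzinski
proved that this estimator is consistent for Ising and Gaussian fields, and
gave a finite-sample condition for exact recovery in the Gaussian case. We
give a short, self-contained proof of both statements. It compares the fitted
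parameter with the true one and applies the scalar inequality
$x-1-\log x\geq(\sqrt{x}-1)^2$. No Taylor expansion, localization argument or
uniform convergence theorem is needed. The proof also gives explicit
constants, and it requires eigenvalue bounds for the true precision matrix
only, instead of one matrix for each permutation.
\end{abstract}

\section{Introduction}

Graph matching, the task of recovering a hidden correspondence between the
vertices of two networks, has a long history in pattern recognition
\citep{conte}, and conditions for exact recovery are known for correlated
unipartite random graphs \citep{cullina}. When one network is bipartite, as
with authors and the papers they cite, the two edge sets cannot be compared
directly. \citet{apl} link the networks through an undirected graphical model
and estimate the correspondence by maximum likelihood. Their main result
(their Theorem~1) establishes consistency of this estimator and, for Gaussian
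data, exact recovery at a finite sample size.

Their proof, the only one we know of, studies the best fit under each
permutation. Consistency is derived from the asymptotic theory of exponential
families and a uniform convergence theorem for concave functions
\citep{andersen}. For exact recovery, each of the $n!$ fitted precision
matrices is shown to be near its population counterpart, and a difference of
profile likelihoods is then split into a main term and four random errors.
The underlying technique, due to \citet{rothman}, is to expand the
log-determinant in a small ball and to exclude the exterior of the ball by
convexity. Versions of it also appear in later accounts of precision matrix
estimation \citep{jankova,rigollet}. In related work, \citet{jog} analyze
likelihood-based selection from a list of Gaussian graphical models, but they
confine the estimator to a Frobenius ball whose radius enters the sample size,
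so their result does not yield the theorem considered here.

The purpose of this paper is to prove the theorem without this machinery. We
use only one property of the estimator: it fits the data at least as well as
the true parameter. This bounds its Kullback--Leibler divergence, and a scalar
inequality, valid on the whole half-line, turns divergence into distance.

The individual ingredients have precedents. Comparing with the truth and
bounding the Hellinger distance by the divergence is a classical route to
consistency \citep{vdg}. Our Lemma~\ref{lem:distance} is a variant of the
self-concordance bound for the log-determinant
\citep[Section~4.1]{nesterov}; see \citet{ostrovskii} for statistical uses of
such bounds. For matrices of determinant one, an inequality of the same type
is the trace--Frobenius inequality of \citet[Section~3.1.3]{han}, who apply it
to the likelihood-based alignment of two covariance matrices. Our contribution
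is the short deduction of the whole matching theorem from these ideas, all of
which we prove in the form used.

\section{Graph matching problem formulation}

Let $A\in\{0,1\}^{n\times n}$ be the adjacency matrix of a simple graph on
$n\geq2$ vertices, and let $\Pi_n$ be the set of permutation matrices. An
unknown $P^\ast\in\Pi_n$ defines the relabeled graph
$W=(P^\ast)^\top AP^\ast$. The bipartite network is a matrix
$B^{(m)}\in\real^{n\times m}$ whose columns are the first $m$ terms of an
i.i.d.\ sequence $B_1,B_2,\ldots$ Their law has parameters
$(\Theta^\ast,\beta^\ast)$ in one of two families, indexed by a symmetric
matrix $\Theta$ and a vector $\beta\in\real^n$.
\begin{itemize}
\item \textbf{Ising model.} The matrix $\Theta$ has zero diagonal, and
$x\in\{0,1\}^n$ has probability proportional to
$\exp(\beta^\top x+\sum_{i\neq j}\Theta_{ij}x_ix_j)$.
\item \textbf{Gaussian model.} The matrix $\Theta$ is positive definite, and
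the law is $\mathcal{N}(\Theta^{-1}\beta,\Theta^{-1})$.
\end{itemize}
In either family, let $\M_P$ be the set of such matrices with $\Theta_{ij}=0$
whenever $i\neq j$ and $(P^\top AP)_{ij}=0$. The model assumes that
$\Theta^\ast\in\M_{P^\ast}$. With $\hat\ell(\Theta,\beta)$ denoting the
average log-likelihood of the columns, the matching problem is
\begin{equation}\label{eq:problem}
(\widehat P_m,\widehat\Theta_m,\widehat\beta_m)\in
\argmax_{P\in\Pi_n,\ \Theta\in\M_P,\ \beta\in\real^n}\hat\ell(\Theta,\beta).
\end{equation}

In the Gaussian model, put $\Sigma=(\Theta^\ast)^{-1}$ and
$\widehat\Sigma=\frac1m\sum_{k=1}^m(B_k-\bar B)(B_k-\bar B)^\top$, where
$\bar B$ is the sample mean. After maximization over $\beta$, the empirical
and expected log-likelihoods become, up to an additive constant and a factor
$1/2$,
\begin{equation}\label{eq:gaussian}
\hat\ell(\Theta)=\log\det\Theta-\langle\widehat\Sigma,\Theta\rangle,
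\qquad
\ell^\ast(\Theta)=\log\det\Theta-\langle\Sigma,\Theta\rangle,
\end{equation}
where $\langle R,S\rangle=\sum_{i,j}R_{ij}S_{ij}$. For centered data one may
instead fix $\beta=0$, which gives \eqref{eq:gaussian} with
$\widehat\Sigma=\frac1m\sum_kB_kB_k^\top$. Our proofs cover both versions.

\section{Consistency and exact recovery of the matching}

To state the result, let $\widetilde\Theta_P$ be the maximizer of $\ell^\ast$
over $\M_P$ in the Gaussian model. Write $\gamma_{\min}$ and $\gamma_{\max}$
for extreme eigenvalues, and $a\wedge b=\min\{a,b\}$. The proof is given in
the Appendix.

\begin{theorem}\label{thm:main}
Let $A$, $P^\ast$, $W$ and $B^{(m)}$ be as above.
\begin{enumerate}
\item In the Ising or the Gaussian model, assume that
$\Theta^\ast_{ij}\neq0$ whenever $W_{ij}=1$. Almost surely, for all large
$m$, problem \eqref{eq:problem} has a solution and every solution satisfies
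$\widehat P_m^\top A\widehat P_m=W$. In particular,
\[
\|\widehat P_m^\top A\widehat P_m-(P^\ast)^\top AP^\ast\|_F^2
\overset{\p}{\rightarrow}0,
\]
and $\widehat P_m\overset{\p}{\rightarrow}P^\ast$ if the identity is the only
automorphism of $A$.

\item In the Gaussian model, assume that
$0<\alpha_1\leq\gamma_{\min}(\Theta^\ast)$ and
$\gamma_{\max}(\Theta^\ast)\leq\alpha_2$. Set $C_1=9\alpha_2^2$ and
$C_2=5832\,\alpha_2^4/\alpha_1^2$. If
\begin{equation}\label{eq:condition}
\Big(\min_{P\neq P^\ast}\|\widetilde\Theta_P-\Theta^\ast\|_F^2\Big)\wedge C_1
\ \geq\ C_2\frac{(\|A\|_F^2+n)\log n}{m},
\end{equation}
then, with probability at least $1-3/n$, problem \eqref{eq:problem} has a
solution and every solution satisfies $\widehat P_m=P^\ast$.
\end{enumerate}
\end{theorem}

This contains Theorem~1 of \citet{apl}. In the first part, their hypothesis
that the expected likelihood has a unique optimizer need not be assumed, and
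the convergence is almost sure. In the second part, \eqref{eq:condition} is
their condition with explicit constants, and the mean may be arbitrary. They
require the spectrum of every $\widetilde\Theta_P$ to lie in
$[\alpha_1,\alpha_2]$, whereas we use this only for
$\widetilde\Theta_{P^\ast}=\Theta^\ast$.

The main saving is in the treatment of $\widetilde\Theta_P$. By definition,
this matrix has the smallest divergence from the truth among all members of
$\M_P$. A bound on the divergence of the fitted matrix therefore applies to
$\widetilde\Theta_{\widehat P_m}$ as well, and
\eqref{eq:condition} then leaves $P^\ast$ as the only possible value of
$\widehat P_m$. The fits under the other permutations never have to be
analyzed.

\section{Conclusion}

Both guarantees for maximum likelihood matching follow from one likelihood
comparison and one scalar inequality. The exact recovery argument uses the
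permutations only through the number of edges in each candidate graph, so it
applies to seeded matching as well. We have not optimized the constants, and
the result concerns the global maximizer in \eqref{eq:problem}; it does not
address the algorithms used to approximate it.

\appendix
\section*{Appendix}

We begin with the deterministic facts shared by the two parts. Since
$\log x=2\log\sqrt x\leq2(\sqrt x-1)$,
\begin{equation}\label{eq:scalar}
h(x):=x-1-\log x\ \geq\ (\sqrt x-1)^2\qquad\text{for all }x>0.
\end{equation}
In the Gaussian model, fix $\alpha_2\geq\gamma_{\max}(\Theta^\ast)$ and define
\[
s:=\|A\|_F^2+n,\qquad
\varepsilon:=\sqrt{2s}\,\max_{i,j}|\widehat\Sigma_{ij}-\Sigma_{ij}|,\qquad
K(\Theta):=\ell^\ast(\Theta^\ast)-\ell^\ast(\Theta).
\]
If $\lambda_1,\ldots,\lambda_n$ are the eigenvalues of
$M=\Sigma^{1/2}\Theta\Sigma^{1/2}$, then
\[
K(\Theta)=\operatorname{Tr}M-n-\log\det M=\sum_{i=1}^n h(\lambda_i).
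\]
As $h$ tends to infinity at $0$ and at $\infty$, the sublevel sets of $K$ are
compact subsets of the positive definite cone. Hence the minimizer
$\widetilde\Theta_P$ of $K$ over $\M_P$ exists, and it is unique by strict
convexity.

\begin{lemma}\label{lem:distance}
Every $\Theta\succ0$ satisfies
$\|\Theta-\Theta^\ast\|_F\leq
\alpha_2\big(K(\Theta)+2\sqrt{K(\Theta)}\big)$.
\end{lemma}

\begin{proof}
Put $y_i=\sqrt{\lambda_i}-1$. Then $\lambda_i-1=y_i^2+2y_i$, and
$\|y\|_2^2\leq K(\Theta)$ by \eqref{eq:scalar}. Because
$\Theta-\Theta^\ast=(\Theta^\ast)^{1/2}(M-I_n)(\Theta^\ast)^{1/2}$,
\[
\|\Theta-\Theta^\ast\|_F
\leq\alpha_2\Big(\sum_i(\lambda_i-1)^2\Big)^{1/2}
\leq\alpha_2\big(\|y\|_2^2+2\|y\|_2\big).\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:fit}
In the Gaussian model, if $3\alpha_2\varepsilon\leq1$, then
\eqref{eq:problem} has a solution, and every solution satisfies
\[
\max\big\{\|\widehat\Theta_m-\Theta^\ast\|_F,\
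\|\widetilde\Theta_{\widehat P_m}-\Theta^\ast\|_F\big\}
\leq9\alpha_2^2\varepsilon.
\]
\end{lemma}

\begin{proof}
Take any $P\in\Pi_n$ and $\Theta\in\M_P$ with
$\hat\ell(\Theta)\geq\hat\ell(\Theta^\ast)$. Every solution is of this form,
since $\Theta^\ast$ is feasible. Let $d$ be the larger of
$\|\Theta-\Theta^\ast\|_F$ and $\|\widetilde\Theta_P-\Theta^\ast\|_F$. Then
\begin{equation}\label{eq:basic}
K(\widetilde\Theta_P)\leq K(\Theta)
\leq\langle\Sigma-\widehat\Sigma,\Theta-\Theta^\ast\rangle
\leq\varepsilon d.
\end{equation}
The first inequality is the definition of $\widetilde\Theta_P$. The second
restates $\hat\ell(\Theta)\geq\hat\ell(\Theta^\ast)$ using
\eqref{eq:gaussian}. The third is Cauchy--Schwarz, as $\Theta-\Theta^\ast$ has
at most $2s$ non-zero entries. Applying Lemma~\ref{lem:distance} to $\Theta$
and to $\widetilde\Theta_P$ gives
\[
d\leq\alpha_2\varepsilon d+2\alpha_2\sqrt{\varepsilon d}
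\leq d/3+2\alpha_2\sqrt{\varepsilon d},
\]
so $d\leq9\alpha_2^2\varepsilon$. Finally, \eqref{eq:basic} now gives
$K(\Theta)\leq1$. The maximization may thus be restricted to the compact set
$\{K\leq1\}\cap\bigcup_P\M_P$, so a solution exists.
\end{proof}

\section{Proof of Theorem 1, part 1}

\begin{proof}
We first show that, almost surely, solutions exist for all large $m$ and
$\widehat\Theta_m\to\Theta^\ast$ for every choice of solutions. In the
Gaussian model this follows from Lemma~\ref{lem:fit}, because
$\varepsilon\to0$ by the strong law of large numbers.

In the Ising model, let $p^\ast$ and $p_m$ be the true and the empirical mass
functions on $\{0,1\}^n$. Almost surely $p_m\to p^\ast$, so $p_m$ is
everywhere positive for large $m$. An Ising mass function $q$ has
log-likelihood $\sum_xp_m(x)\log q(x)$, and its parameters are the usual log
odds and log odds ratios: with $e_i$ the standard basis vectors,
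\begin{equation}\label{eq:odds}
\beta_i=\log\frac{q(e_i)}{q(0)},\qquad
\Theta_{ij}=\frac12\log\frac{q(e_i+e_j)\,q(0)}{q(e_i)\,q(e_j)}
\quad(i\neq j).
\end{equation}
When $p_m>0$, a lower bound on the likelihood keeps every $q(x)$ away from
zero and hence bounds the parameters. So a solution exists by compactness. Its
mass function $q_m$ has likelihood at least that of $p^\ast$. Apply
\eqref{eq:scalar} to $q_m(x)/p_m(x)$, multiply by $p_m(x)$, and sum to obtain
\[
\sum_x\Big(\sqrt{q_m(x)}-\sqrt{p_m(x)}\Big)^2
\leq\sum_xp_m(x)\log\frac{p_m(x)}{q_m(x)}
\leq\sum_xp_m(x)\log\frac{p_m(x)}{p^\ast(x)}\longrightarrow0.
\]
Thus $q_m\to p^\ast$, and $\widehat\Theta_m\to\Theta^\ast$ by \eqref{eq:odds}.

In both models, it follows that for large $m$ the matrix $\widehat\Theta_m$
is non-zero on every edge of $W$. Since
$\widehat\Theta_m\in\M_{\widehat P_m}$, every edge of $W$ is then an edge of
$\widehat P_m^\top A\widehat P_m$. These graphs have equally many edges, so
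they coincide. Equivalently, $\widehat P_m(P^\ast)^\top$ is an automorphism of
$A$, which gives the last assertion.
\end{proof}

\section{Proof of Theorem 1, part 2}

It remains to bound $\varepsilon$ at a finite sample size. The following
estimate and its proof by polarization are standard
\citep[Lemma~A.3]{bickel}. We include the argument to obtain explicit
constants.

\begin{lemma}\label{lem:covariance}
In the Gaussian model, if $\gamma_{\min}(\Theta^\ast)\geq\alpha_1$ and
$m\geq64\log n$, then $\varepsilon^2<72\,s\log n/(\alpha_1^2m)$ with
probability at least $1-3/n$.
\end{lemma}

\begin{proof}
Let $\delta=6\sqrt{(\log n)/m}\leq3/4$. For a fixed $u\neq0$, the variable
$Y=m\,u^\top\widehat\Sigma u/u^\top\Sigma u$ is $\chi^2_k$, where $k=m-1$ if
the mean is estimated and $k=m$ otherwise. For $x=1\pm\delta$ and
$t=(1-1/x)/2$, Markov's inequality gives
\[
\p(tY\geq tmx)\leq(1-2t)^{-k/2}e^{-tmx}=x^{(k-m)/2}e^{-mh(x)/2}.
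\]
The factor $x^{(k-m)/2}$ is at most $1$ for the upper tail and at most $2$ for
the lower tail, while $h(x)\geq\delta^2/(1+\sqrt x)^2\geq\delta^2/6$ by
\eqref{eq:scalar}. Hence
$\p(|Y/m-1|\geq\delta)\leq3e^{-m\delta^2/12}=3n^{-3}$.

By a union bound, with probability at least $1-3/n$ we have
$|u^\top(\widehat\Sigma-\Sigma)u|<\delta\,u^\top\Sigma u$ for all $n^2$
non-zero vectors $u=e_i\pm e_j$ with $i\leq j$. Subtracting the quadratic
forms at $e_i+e_j$ and $e_i-e_j$ yields
\[
4|\widehat\Sigma_{ij}-\Sigma_{ij}|
<2\delta(\Sigma_{ii}+\Sigma_{jj})\leq4\delta/\alpha_1.
\]
Therefore $\varepsilon^2<2s\delta^2/\alpha_1^2$, as claimed.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}, part 2]
Condition \eqref{eq:condition} gives $m\geq(C_2/C_1)s\log n\geq648\log n$, so
Lemma~\ref{lem:covariance} applies. Since $81\cdot72=5832$, with probability
at least $1-3/n$,
\[
(9\alpha_2^2\varepsilon)^2<C_2\frac{s\log n}{m}
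\leq\Big(\min_{P\neq P^\ast}\|\widetilde\Theta_P-\Theta^\ast\|_F^2\Big)
\wedge9\alpha_2^2.
\]
On this event $3\alpha_2\varepsilon<1$. By Lemma~\ref{lem:fit}, a solution
exists, and every solution satisfies
\[
\|\widetilde\Theta_{\widehat P_m}-\Theta^\ast\|_F
\leq9\alpha_2^2\varepsilon
<\min_{P\neq P^\ast}\|\widetilde\Theta_P-\Theta^\ast\|_F.
\]
This forces $\widehat P_m=P^\ast$.
\end{proof}

\end{document}
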